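# Noise Squares the Memory–Query Trade-off in Nearest Neighbor Search

Claude

*Autonomous unpublished manuscript*

## Abstract

In Nearest Neighbor Search under Uncertainty (NNSU), distances can be observed only through noisy, unbiased measurements. The Bandit Cover Tree of Mason, Tripathy and Nowak stores $O(n)$ words, which its authors describe as optimal. We study how far this memory can be reduced. For well-separated data of bounded expansion, $o(n)$ bits already permit search with polylogarithmically many oracle calls. Our main result is a lower bound on the cost of further savings. Even in $\mathbb R^3$, with constant expansion, separation and gap, an $S$-bit index forces $\Omega(\min\{n,\sigma^2n^2/S^2\})$ calls per search at noise level $\sigma$, for $\log n\lesssim S\lesssim n/\log^4n$. This holds for all adaptive algorithms with unlimited preprocessing. On the same datasets, $\tilde O(n/S+\sigma^2n^2/S^2)$ calls suffice. Constant noise therefore squares the optimal cost: with $\sqrt n$ bits, $\tilde O(\sqrt n)$ exact distances are enough, but $\Omega(n)$ noisy ones are necessary.

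## 1 Introduction

Suppose a small device must direct each new client to the closest of $n$ servers. It can request a noisy delay measurement between any two hosts, but it has no room for a record per server. Mason et al. (2021) introduced NNSU to model search from such measurements. Their data structure stores $O(n)$ words and has a stated search cost of $O(c^{17}\log(n)\log(n/\delta)\kappa)$, where $c$ is the expansion constant and $\kappa$ measures the effect of noise. They call this memory optimal because a tree with $n$ leaves needs linear space. An index need not list the points, however, since it can recover information by measuring distances between data points during the search. This leads to the following problem.

> **NNSU with limited memory – Problem Statement:** A dataset consists of points labeled $1,\dots,n$ in an unknown metric space. In an *$(S,T)$-scheme*, a builder examines the dataset and writes an $S$-bit index. A search procedure then receives the index, makes at most $T$ calls to a stochastic distance oracle on pairs from $\{1,\dots,n,q\}$, and outputs a label. For every allowed dataset and query $q$, the output must be the nearest neighbor of $q$ with probability at least $1-\delta$. Which pairs $(S,T)$ are achievable?

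Suppose the points are well separated and the nearest neighbor wins by a constant gap. One might then expect to handle noise by taking the best noiseless scheme and repeating each measurement $O(\log n)$ times. We show that no method achieves this. When memory is scarce, noise can cost a polynomial factor in $n$.

### 1.1 Related Work

Search under bounded expansion was developed by Karger and Ruhl (2002), Hildrum et al. (2003) and Beygelzimer et al. (2006), whose analysis Elkin and Kurlin (2023) repaired. These structures use at least linear space, as do the trade-offs of Arya et al. (2026). The lower bounds of Krauthgamer and Lee (2005) and Panigrahy et al. (2010) draw their strength from high dimension, whereas ours holds in dimensions two and three.

The closest earlier work concerns inverting a function with a short advice string. With $S$ bits, a permutation of $n$ elements can be inverted in $\tilde O(n/S)$ evaluations (Hellman, 1980), and this is tight (Yao, 1990). Fiat and Naor (1999) treat arbitrary functions. Recent developments include Kuszmaul and Kuszmaul (2026), Dinur et al. (2026) and Naor and Sieradzki (2026). Yao's bound remains the best known for unrestricted inverters, and sufficiently strong improvements would imply new circuit lower bounds (Corrigan-Gibbs and Kogan, 2019).

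Aronov et al. (2024) and McCauley (2024) use inversion to shrink geometric search structures with exact access to the data, and our upper bounds build on that idea. We know of no earlier result showing that noise changes the exponent of such a trade-off.

### 1.2 Main Contributions

We prove a lower bound for NNSU that is quadratic in $n/S$, where a reduction from Yao's theorem gives only a linear one (Theorem 3). We match it, up to logarithmic factors, on a class of Euclidean datasets containing the hard instances (Theorem 2). In the plane, this determines the optimal cost for that class at every noise level (Corollary 6). Finally, we show that sublinear memory is possible in general metric spaces of bounded expansion (Theorem 7).

### 1.3 Notation

Each oracle call returns the true distance plus independent, zero-mean, $\sigma$-subGaussian noise. A distance can thus be estimated to within $\epsilon$, with failure probability $\delta'$, in $O(1+\sigma^2\epsilon^{-2}\log(2/\delta'))$ calls. Our lower bounds use $N(0,\sigma^2)$ noise. Dividing distances by $\sigma$ recovers the unit-noise model of Mason et al.

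We do not charge for the builder's calls, for computation, or for scratch space. Searches do not modify the index. A procedure that would exceed its budget aborts.

The dimension $D\ge2$ is fixed, and $C$ denotes constants depending only on $D$. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\log n$. We write $B(z,r)$ for a closed ball. A set has expansion constant at most $c$ if doubling the radius of a ball centered in the set multiplies its number of points by at most $c$.

## 2 Permutation Inversion for Nearest Neighbor Search

Let $L=2^J$ and $n=L^D$. Call the elements of $V=\{1,\dots,L\}^D$ *sites*. The *cell* of a site $u$ is $u+(-\frac12,\frac12)^D$. The *margin* of a point is its distance to the boundary of its cell.

**Definition 1.** A dataset $x=(x_1,\dots,x_n)$ in $\mathbb R^D$ is *stratified* if it satisfies three conditions.

1. **Occupancy:** every cell contains exactly one point.
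2. **Separation:** all pairwise distances are at least $1/4$.
3. **Margin:** for every $\epsilon>0$, at most $100\epsilon n$ points have margin at most $\epsilon$.

A query is *admissible* if it lies in a cell and its second nearest neighbor is at least $1/5$ farther away than its nearest.

These instances are easy by the measures of Mason et al. A ball of radius $r$ centered at a data point or at $q$ contains $\Theta(\min\{n,1+r^D\})$ points of $x\cup\{q\}$, so $c=O(1)$. For $\sigma=1$, their bound on $\kappa$ is also $O(1)$.

Number the cells $1,\dots,n$, and let $f(i)$ be the cell containing $x_i$. Then $f$ is a permutation, and finding the points near $q$ amounts to inverting it. Hellman's method finds $f^{-1}(v)$ by following $v,f(v),f(f(v)),\dots$, with a backward pointer stored every $t$ steps along each cycle. It uses about $n/t$ pointers and $t$ evaluations.

Under noise, one wrong evaluation derails this walk. A stretch of $t$ points may contain one of margin about $1/t$, and deciding its cell costs about $\sigma^2t^2$ calls. Theorem 3 shows that no other design avoids this cost.

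## 3 The Shortcut Algorithm for NNSU

The algorithm has an integer parameter $1\le t\le n$. Its index holds $D+1$ *anchor* points, a table of exceptional values of $f$, and pointers attached to certain *marked* labels. To *locate* a point means to compute approximate coordinates from its estimated distances to the anchors.

### 3.1 Finding Nearest Neighbors

**Algorithm 1: `Shortcut-Find-Nearest`**

1. Locate $q$ to constant accuracy and list the $O(1)$ cells that could contain its nearest neighbor.
2. For each listed cell $v$, set $i\leftarrow v$ and repeat:
   - If $i$ is marked and no pointer has yet been followed for $v$, replace $i$ by its pointer.
   - Call `Identify-Cell` to obtain $f(i)$.
   - If $f(i)=v$, keep $i$ as a candidate and stop. Otherwise set $i\leftarrow f(i)$.
3. Estimate each candidate's distance to $q$ to within $1/20$ and return the closest.

**Algorithm 2: `Identify-Cell`**

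1. If $i$ is in the table, return the stored value.
2. For $\epsilon=\frac12,\frac14,\dots$, locate point $i$ to within $\epsilon$. Once the $\epsilon$-ball around the estimate lies in a single cell, return that cell.

### 3.2 Building the Index

The builder estimates all distances to within $n^{-3}$ and chooses any stratified dataset $x'$ consistent with the estimates. In the algorithm, coordinates, the permutation $f$ and the margins $\gamma_i$ all refer to $x'$.

The anchors are the points in the cell of $(1,\dots,1)$ and in the $D$ corner cells obtained by changing one coordinate to $L$. The index stores their labels, and their coordinates to precision $n^{-2}$.

The table stores $f(i)$ whenever $\gamma_i<1/t$. Give these labels weight $1$, and give every other label weight $1+\sigma^2\gamma_i^{-2}$. No weight exceeds $W:=t+\sigma^2t^2$. Hence each cycle of $f$ with total weight above $W$ can be cut into arcs of weight between $W$ and $3W$. Mark the first label of each arc, and point it to the first label of the preceding arc.

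## 4 Theoretical Guarantees

All proofs are given in the appendices.

### 4.1 Memory and Query Complexity

**Theorem 2.** For $\delta\le1/2$, the algorithm of Section 3 is an $(S,T)$-scheme for stratified datasets and admissible queries, with
$$S=O\Big(\frac nt\log n\Big),\qquad T=O\Big((t+\sigma^2t^2)\log\frac n\delta\Big).$$

### 4.2 The Lower Bound

**Theorem 3.** Let $\ell=1$ if $D\ge3$ and $\ell=\log^8n$ if $D=2$. There is a constant $b=b(D)>0$ with the following property. If $\sigma>0$, $\delta\le1/2$ and $\log_2n\le S\le bn/\log^4n$, then every $(S,T)$-scheme for stratified datasets and admissible queries satisfies
$$T\ \ge\ b\min\Big\{n,\ \frac{\sigma^2n^2}{\ell S^2}\Big\}.$$
This holds even if the builder knows the exact coordinates and shares a free random seed with the search.

The proof uses datasets in which neighboring points can exchange places by a continuous motion. Some index value must work on a fraction $2^{-O(S)}$ of them. We blur this set of datasets by moving points through distances of order $S/n$, which a search with far fewer than $\sigma^2n^2/S^2$ calls cannot detect.

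After blurring, the index says almost nothing about the arrangement of labels within a small block of cells. To find the answer, the search must therefore examine a constant fraction of the block around $q$. Repeating the argument at every scale shows that this fraction barely falls as the block grows to the whole dataset.

**Remark 4.** Take $D=3$ and $S=\lceil\sqrt n\rceil$. With exact distances, Theorem 2 gives $O(\sqrt n\log^2n)$ calls. With $\sigma=1$, Theorem 3 requires $\Omega(n)$.

### 4.3 The Optimal Trade-off

Two standard bounds complete the picture. The first term below is Yao's bound in our setting.

**Lemma 5.** For $\delta\le1/4$, every $(S,T)$-scheme for stratified datasets and admissible queries has $T\ge\max\{n/(48(S+1)),\ \sigma^2\}$.

**Corollary 6.** Let $\delta=1/4$, $\sigma\ge0$ and $\log_2n\le S\le n$. Let $T^*$ be the least $T$ for which such a scheme exists. For every $D\ge2$,
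$$\min\{n,T^*\}=\tilde\Theta\Big(\min\Big\{n,\ \frac nS+\frac{\sigma^2n^2}{S^2}\Big\}\Big).$$
For $D=2$, moreover,
$$T^*=\tilde\Theta\Big(\sigma^2+\min\Big\{n,\ \frac nS+\frac{\sigma^2n^2}{S^2}\Big\}\Big).$$

### 4.4 Extension to General Metric Spaces

**Theorem 7.** Consider $n$-point metric datasets $\mathcal X$ with pairwise distances at least $1$. Allow every query whose two smallest distances to $\mathcal X$ differ by at least $1$ and for which $\mathcal X\cup\{q\}$ has expansion constant at most a known $c$. For $\delta=1/4$ and every integer $1\le t\le n$, there is a scheme with
$$S=c^{O(1)}\,\tilde O(n/t),\qquad T=c^{O(1)}\,\tilde O(t^4+\sigma^2t^6).$$

For fixed $c$, $\sigma$ and $a$, an index of $n/\log^an$ bits therefore supports search with polylogarithmically many calls. By Lemma 5, a larger than polylogarithmic saving in memory is incompatible with this search cost.

## 5 Conclusion

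The linear memory of the Bandit Cover Tree can be reduced, but noise makes the reduction expensive. On stratified datasets, an index of $n/t$ bits costs about $t$ exact calls or $\min\{n,t^2\}$ calls at unit noise.

For general metrics of bounded expansion, our bounds place the exponent of $t$ between $2$ and $6$, and we have not determined it. Our builders also estimate all pairwise distances. Whether the same indexes can be built with nearly linearly many calls remains open.

## Appendix A: The Hard Distribution

Let $E$ be the edge set of the grid graph on $V$. Let $\Omega$ consist of the triples $(\pi,M,s)$, where $\pi:V\to[n]$ is a bijection, $M\subseteq E$ is a matching (not necessarily perfect), and $s\in(-1,1)^M$. Under the measure $\mu$, $\pi$ and $M$ are independent and uniform, and $s$ is uniform given them. Each piece of $\Omega$ with fixed $(\pi,M)$ thus has the same mass.

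A triple defines a dataset as follows. If $u$ is unmatched, label $\pi(u)$ sits at $u$. If $e=\{u,v\}\in M$ with $v=u+\mathbf e_a$, then labels $\pi(u)$ and $\pi(v)$ sit at $u+\xi$ and $v-\xi$, where
$$\xi=\frac{|s_e|}2\,\mathbf e_a+\frac{s_e}4\,\mathbf e_{a+1}.$$
Here the $\mathbf e_a$ are the coordinate vectors and $\mathbf e_{D+1}=\mathbf e_1$. Label $\pi(u)$ always lies in the cell of $u$.

We use one symbol for a triple and its dataset, and put $\|x-y\|=\max_i|x_i-y_i|$. Let $\tau_{uv}$ exchange $\pi(u)$ and $\pi(v)$. This map preserves $\mu$. The construction has two key properties.

- **(P1)** Changing each $s_e$ by at most $z$ moves each point by at most $z$. Setting $s_e=0$ gives the same dataset as deleting $e$ from $M$.
- **(P2)** For $e\in M$, the limit of the dataset $x$ as $s_e\to1$ equals the limit of $\tau_ex$ as $s_e\to-1$.

For (P2), both limits place $\pi(u)$ at $u+\mathbf e_a/2+\mathbf e_{a+1}/4$ and $\pi(v)$ at $u+\mathbf e_a/2-\mathbf e_{a+1}/4$.

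Call a site *clear* if it is unmatched or its edge has $|s_e|\le1/2$. Every site is clear with probability at least $1/2$.

**Lemma 8.** A dataset drawn from $\mu$ is stratified with probability at least $15/16$. If $u$ is clear, then $q=u$ is admissible, its nearest neighbor is $\pi(u)$, and that point has margin at least $1/4$.

*Proof.* Matched points have squared distance $(1-|s_e|)^2+s_e^2/4\ge1/5$.

Consider distinct sites $u,v$ that are not partners. If some coordinate differs by at least $2$, their points are at least $1$ apart. Otherwise there is a coordinate in which they differ and in which the point of $u$ has moved toward $v$ by at most $1/4$, because larger moves occur only toward a partner. The other point moves by at most $1/2$ in that coordinate. This proves separation.

Unmatched points have margin $1/2$, and matched points have margin $(1-|s_e|)/2$. If the margin condition fails, then for some $k\ge1$ there are $k$ edges with $1-|s_e|<k/(25n)$. Since $|M|\le n/2$, this has probability at most
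$$\sum_{k\ge1}\binom{n/2}{k}\Big(\frac k{25n}\Big)^k\le\sum_{k\ge1}(\mathrm e/50)^k<\frac1{16}.$$

At a clear site, the point is displaced by at most $1/4$ in each coordinate and by at most $\sqrt5/8<0.3$ in total. Every other point is at least $1/2$ from the site. ∎

## Appendix B: Proofs

### B.1 Smooth Densities Hide the Local Arrangement

In this subsection, $\rho>0$ is a probability density with respect to $\mu$ satisfying
$$|\log\rho(x)-\log\rho(y)|\le\lambda\|x-y\|.\tag{1}$$
Write $\Gamma_{uv}=\|\rho-\rho\circ\tau_{uv}\|_1$, with norms taken in $L^1(\mu)$.

**Lemma 9.** $\sum_{e\in E}\Gamma_e\le C\lambda$.

*Proof.* By (P1), on each piece of $\Omega$ the function $\log\rho$ is $\lambda$-Lipschitz in $s$ for the supremum norm. Rademacher's theorem gives $\sum_{e\in M}|\partial\rho/\partial s_e|\le\lambda\rho$ almost everywhere. Hence the numbers
$$G_e=\int_{\{e\in M\}}\Big|\frac{\partial\rho}{\partial s_e}\Big|\,d\mu$$
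satisfy $\sum_eG_e\le\lambda$.

Let $R_e$ delete $e$ from $M$ if it is present. Integrating along $s_e$ and using (P1) gives $\|\rho-\rho\circ R_e\|_1\le2G_e$. Since the pieces have equal mass, we also have $\|\varphi\circ R_e\|_1\le2\|\varphi\|_1$ for every $\varphi$.

Fix $e$. Let $E_e$ be the set of at most $4D$ edges meeting $e$, including $e$, and let $R$ delete all of them. Telescoping gives
$$\|\rho-\rho\circ R\|_1\le C\sum_{e'\in E_e}G_{e'}.$$

The image of $R$ is $\Omega_e=\{M\cap E_e=\emptyset\}$. For $x\in\Omega_e$, add $e$ to the matching and move $s_e$ from $0$ to $1$. Do the same for $\tau_ex$, moving $s_e$ from $0$ to $-1$. By (P2) and (1), $\rho$ has the same limit along the two paths. Thus $|\rho(x)-\rho(\tau_ex)|$ is at most the sum of the integrals of $|\partial\rho/\partial s_e|$ along them.

Adding $e$ with a uniform $s_e$ carries $\mu$ restricted to $\Omega_e$ onto $\mu$ restricted to $\{e\in M\}$. Therefore
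$$\int_{\Omega_e}|\rho-\rho\circ\tau_e|\,d\mu\le4G_e.$$
Since $R$ commutes with $\tau_e$,
$$\Gamma_e\le2\|\rho-\rho\circ R\|_1+\|(\rho-\rho\circ\tau_e)\circ R\|_1\le C\sum_{e'\in E_e}G_{e'}.$$
Summing over $e$ proves the lemma. ∎

Partition $V$ into dyadic cubes of side $w=2^j$, called *level-$j$ blocks*. Each has $m=w^D$ sites. For a block $U$, let $\rho_U$ be the average of $\rho$ over all permutations of the labels in $U$.

The next lemma is an $L^1$ analogue of the entropy inequality for random transpositions (Lee and Yau, 1998). It uses the path comparison of Diaconis and Saloff-Coste (1993).

**Lemma 10.** For $1\le j\le J$, the sum over level-$j$ blocks satisfies
$$\sum_U\int\rho\log(\rho/\rho_U)\,d\mu\le Cwj\lambda.$$

*Proof.* Order the sites of $U$ as $v_1,\dots,v_m$. Let $\rho_k$ be the average of $\rho$ over permutations of the first $k$ sites, so that $\rho_1=\rho$ and $\rho_m=\rho_U$. The ratio $\rho_{k-1}/\rho_k$ is invariant under permutations of the first $k-1$ sites. Hence
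$$\int\rho\log\frac\rho{\rho_U}\,d\mu=\sum_{k=2}^m\int\rho_{k-1}\log\frac{\rho_{k-1}}{\rho_k}\,d\mu.$$
We have $\rho_{k-1}\le k\rho_k$, and $z\log z\le(1+\log m)|z-1|$ for $0<z\le m$. So the $k$th term is at most $(1+\log m)\|\rho_{k-1}-\rho_k\|_1$.

Averaging $\rho-\frac1k\sum_{l\le k}\rho\circ\tau_{v_lv_k}$ over permutations of the first $k-1$ sites yields $\rho_{k-1}-\rho_k$. Averaging contracts $L^1$, so
$$\|\rho_{k-1}-\rho_k\|_1\le\frac1k\sum_{l<k}\Gamma_{v_lv_k}.$$
Now average over all orderings of $U$. This bounds the integral by $(1+\log m)\,m\bar\Gamma$, where $\bar\Gamma$ is the mean of $\Gamma_{uv}$ over distinct $u,v\in U$.

Join $u$ to $v$ by correcting the coordinates in order. The transposition $\tau_{uv}$ is a product of edge transpositions using each edge of this path at most twice. By the triangle inequality and invariance of $\mu$, $\Gamma_{uv}\le2\sum_{e\in\text{path}}\Gamma_e$. Each edge lies on at most $w^{D+1}$ of the $m(m-1)$ paths, so $m\bar\Gamma\le4w\sum_{e\subset U}\Gamma_e$. Sum over $U$ and apply Lemma 9. ∎

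### B.2 Searching with a Fixed Index

Fix the index and the shared seed. This leaves a randomized search making at most $T$ calls on any input. It *touches* a label if the label occurs in a call or as the output, so it touches at most $2T+1$ labels. Its *transcript* consists of its calls, their answers and its output.

Let the query be a uniformly random site $u$, and let $U_j$ be its level-$j$ block. For a dataset $x\in\Omega$, define:

- $g(x)$, the probability that $u$ is clear and its label is touched;
- $h_j(x)$, the expected fraction of the labels in $U_j$ that are touched.

Fix $K\ge1$ and put
$$\alpha_j=\Big[\frac{jK}n\Big(1+2^{j(1-D/2)}\frac{\sqrt T}\sigma\Big)\Big]^{1/3}.$$

Given a level $j$ and a random pair $(x,y)$ independent of $u$, we compare two laws on triples (site, dataset, transcript).

- Under $P$, run the search on $x$ and record $u$, $y$ and the transcript.
- Under $P'$, first shuffle the labels of $y$ within $U_j$ uniformly, and call the result $y$. Run the search on this dataset and record $u$, $y$ and the transcript.

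**Lemma 11.** If $\mu(A)\ge\mathrm e^{-K}$ and $1\le j\le J$, there is a random pair $(x,y)\in A\times\Omega$ with
$$\mathbb E\|x-y\|\le3w\alpha_j,\qquad \mathrm{KL}(P\|P')\le Cm\alpha_j^2.$$

*Proof.* Put $r=wjK/(n\alpha_j^2)$ and $\lambda=K/r$. The definition of $\alpha_j$ gives
$$r\le w\alpha_j,\qquad wj\lambda=n\alpha_j^2,\qquad Tr^2/\sigma^2\le m\alpha_j^2.\tag{2}$$

Let $\phi(y)=\inf_{x\in A}\|x-y\|$. Draw $y$ from the density $\rho\propto\mathrm e^{-\lambda\phi}$, as in the exponential mechanism of McSherry and Talwar (2007). This density satisfies (1). Its normalizing constant is at least $\mathrm e^{-K}$, so for $z\ge0$,
$$\Pr\big(\phi(y)>(1+z)r\big)\le\mathrm e^{-Kz}\le\mathrm e^{-z}.$$
Let $x$ be the first element of a fixed countable dense subset of $A$ with $\|x-y\|\le\phi(y)+r$. Then $\mathbb E\|x-y\|\le3r$ and $\mathbb E\|x-y\|^2\le10r^2$.

By Lemma 10, the divergence between the two laws of $(u,y)$ is at most $(m/n)\,Cwj\lambda$. Given $(u,y)$, the mean of any oracle answer differs by at most $2\|x-y\|$ between the two experiments. The chain rule and Lemma 16(c) give
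$$\mathrm{KL}(P\|P')\le C\frac mn\,wj\lambda+\frac{20Tr^2}{\sigma^2}.$$
Now apply (2). ∎

We need two observations about these experiments. Let $N_j$ count the touched labels whose site in $y$ belongs to $U_j$.

**Boundary effects.** Under $P$, the sites of a label in $x$ and in $y$ differ by at most $\|x-y\|+1$ in each coordinate. At most $2D(\|x-y\|+1)w^{D-1}$ labels can therefore leave a block of side $w$, and at most that many can enter it. Consequently, for every level $i$,
$$\big|\mathbb E\,h_i(x)-2^{-iD}\,\mathbb E_PN_i\big|\le2D\,2^{-i}\big(\mathbb E\|x-y\|+1\big).\tag{3}$$

**Random order.** List the labels that $y$ places in $U_j$ in the order in which they are first touched. Put untouched labels last, and break ties by label. Let $v_1,\dots,v_m$ be their sites in $y$.

*Under $P'$, given $u$, this is a uniformly random ordering of $U_j$.* To see this, condition also on $M$, $s$ and the labeling outside $U_j$. Reveal each label's site when it is first touched, and reveal the rest at the end. The law of every oracle answer depends only on revealed sites. Thus each newly revealed site in $U_j$ is uniform among those remaining.

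**Lemma 12.** There is a constant $C_1=C_1(D)$ such that, for $2\le j\le J$,
$$\mu\big\{h_{j-1}-h_j>C_1(\alpha_j+\sqrt j\,2^{-j})\big\}<\mathrm e^{-K}.$$

*Proof.* Suppose not, and apply Lemma 11 to this set. Let $m'=m/2^D$ and
$$Z=\max_{1\le k\le m}\Big(\frac{|\{v_1,\dots,v_k\}\cap U_{j-1}|}{m'}-\frac km\Big).$$
Then $Z\ge0$ and $N_{j-1}/m'-N_j/m\le Z$. By the random order property and Lemma 15, for every $a>0$,
$$\mathbb E_{P'}\mathrm e^{aZ}\le m\exp\big(4^Da^2/(8m)\big).$$
Applying Lemma 16(a) and optimizing over $a$,
$$\mathbb E_PZ\le2^D\sqrt{\frac{\mathrm{KL}(P\|P')+\log m}m}\le C\big(\alpha_j+\sqrt j\,2^{-j}\big),$$
where we used $D\ge2$. By (3) at levels $j-1$ and $j$, the same bound holds for $\mathbb E[h_{j-1}(x)-h_j(x)]$ with a larger $C$. For $C_1$ large enough, this contradicts the choice of the set. ∎

**Lemma 13.** For each $j$ with $2^j\ge2^{13}D$, there is $\beta=\beta(j,D)>0$ such that, if $j\le J$ and $\alpha_j\le\beta$, then
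$$\mu\{g\ge1/8,\ h_j\le2^{-10}\}<\mathrm e^{-K}.$$

*Proof.* Suppose not, and apply Lemma 11 to this set. For small enough $\beta$, we get $\mathbb E\|x-y\|\le2^{-8}$ and $\mathrm{KL}(P\|P')<2^{-9}$.

Let $\mathcal E$ be the event that the label at site $u$ in $y$ is touched and $N_j\le m/32$. On $\mathcal E$, the site $u$ is among the first $m/32$ in the ordering. Hence $P'(\mathcal E)\le1/32$.

Under $P$, with probability at least $1/8$, the site $u$ is clear in $x$ and its label is touched. By Lemma 8, this label keeps its site in $y$ unless $\|x-y\|\ge1/4$, which has probability at most $1/64$. By (3), $\mathbb E_PN_j/m\le2^{-10}+2^{-11}$, so $P(N_j>m/32)\le3/64$. Thus
$$P(\mathcal E)\ge\frac18-\frac1{64}-\frac3{64}=\frac1{16}.$$
Pinsker's inequality gives $\mathrm{KL}(P\|P')\ge2^{-9}$, a contradiction. ∎

### B.3 Lower Bounds

**Proof of Theorem 3.** Suppose $T<b\sigma^2n^2/(\ell S^2)$. We show that $T\ge bn$. For small $b$, the assumed range of $S$ forces $n$ to exceed any given constant.

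Draw $x\sim\mu$ and a uniform site $u$. By Lemma 8, with probability at least $7/16$ the dataset is stratified and $u$ is clear. So with probability at least $7/32$, the site $u$ is clear and the scheme outputs its label. Fix a seed for which this remains true.

Write $g_a$ for the function $g$ of index value $a$. Then $\mathbb E_\mu\max_ag_a\ge7/32$, so $\mu\{\max_ag_a\ge1/8\}\ge3/32$. There are $2^S$ index values, so we can fix one with
$$\mu\{g\ge1/8\}\ge2^{-S-4}.$$

Take $K=2S$. Since $S\ge\log_2n\ge2J$ and $J\ge2$, we have $J\mathrm e^{-K}\le2^{-S-4}$. Moreover,
$$\sum_{j=1}^J\alpha_j\le J^{4/3}\Big(\frac{2S}n\Big)^{1/3}+\Big(\frac{2S\sqrt T}{n\sigma}\Big)^{1/3}\sum_{j=1}^J\big(j\,2^{j(1-D/2)}\big)^{1/3}.$$
The last sum is $O(1)$ for $D\ge3$ and at most $J^{4/3}$ for $D=2$. In both cases it is at most $C\ell^{1/6}$. Our assumptions therefore give
$$\sum_{j=1}^J\alpha_j\le C(b^{1/3}+b^{1/6}).$$

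Choose $j_0=j_0(D)$ with $2^{j_0}\ge2^{13}D$ and $C_1\sum_{j>j_0}\sqrt j\,2^{-j}\le2^{-12}$. Then choose $b$ so small that $J\ge j_0$, $\alpha_{j_0}\le\beta(j_0,D)$ and $C_1\sum_j\alpha_j\le2^{-12}$.

The exceptional sets of Lemma 13 at level $j_0$ and of Lemma 12 at levels $j_0+1,\dots,J$ have total measure less than $J\mathrm e^{-K}$. Some $x$ with $g(x)\ge1/8$ avoids all of them. Since the level-$J$ block is all of $V$,
$$\frac{2T+1}n\ge h_J(x)\ge2^{-10}-2^{-12}-2^{-12}=2^{-11}.$$
For small $b$, this implies $T\ge bn$. ∎

**Proof of Lemma 5.** Use datasets with every point exactly at its site.

Two adjacent sites, used as queries, have different answers, so $T\ge1$. Their output distributions differ by at least $1/2$ in total variation. For $\sigma>0$, their divergence is at most $T/(2\sigma^2)$. Pinsker's inequality gives $T\ge\sigma^2$.

For the other bound we use the repetition argument of Impagliazzo (2011). Let $\pi$ be uniform and put $k=S+1$. Averaging as above gives a seed and an index value that, for at least a $2^{-k}$ fraction of $\pi$, succeed on a random site with probability at least $1/2$. So $k$ independent searches on the same random $\pi$ all succeed with probability at least $4^{-k}$.

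Suppose $k(2T+1)\le n/16$, and reveal sites as their labels are touched. Given the earlier searches, the next query is a revealed site with probability at most $1/16$. Otherwise, each newly touched label is the answer with probability at most $16/(15n)$. Each search thus has conditional success probability at most $1/16+1/15<1/4$, a contradiction. Hence $3T\ge2T+1>n/(16k)$. ∎

### B.4 Upper Bounds

**Proof of Theorem 2.** For bounded $n$ we can estimate all distances to $q$, so assume $n$ is large. Give each estimate failure probability $\delta/n^{C}$. By a union bound, we may assume that all estimates are accurate.

*Locating points.* Let $a_0,\dots,a_D$ be the stored anchor coordinates. Every $z\in\mathbb R^D$ satisfies
$$2\langle z-a_0,a_k-a_0\rangle=|z-a_0|^2-|z-a_k|^2+|a_k-a_0|^2.$$
The matrix with rows $a_k-a_0$ is $(L-1)I+O(1)$, so its inverse has norm $O(1/L)$. All distances involved are $O(L)$. Distance errors of size $\epsilon=O(1)$ therefore produce coordinate errors of size $O(\epsilon)$.

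Rounding the anchors and replacing $x$ by $x'$ contribute only $O(n^{-2})$. So for $1/(4n)\le\epsilon\le1$, we can locate $x'_i$ to within $\epsilon$ in $O(1+\sigma^2\epsilon^{-2}\log(n/\delta))$ calls.

*Accuracy.* The query is within $\sqrt D$ of its nearest neighbor $i^*$. Its anchor distances therefore determine $x'_{i^*}$ to within $O(1)$, which justifies step 1.

In step 2, if $v$ lies on an unmarked cycle, the walk goes around that cycle. If $v$ is marked, the walk traverses the preceding arc. Otherwise it finishes the arc of $v$, jumps to the start of that arc, and continues to the predecessor of $v$. In each case it finds $f^{-1}(v)$ after evaluating labels of total weight at most $3W$. The gap of $1/5$ makes step 3 correct.

*Oracle calls.* `Identify-Cell` stops once $2\epsilon<\gamma_i$. It uses $O(\log n)$ rounds, and its cost is $O(\log(n/\delta))$ times the weight of $i$. Hence $T=O(W\log(n/\delta))$.

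*Memory.* The table has at most $100n/t$ entries. The margin condition also gives
$$\sum_{\gamma_i\ge1/t}\gamma_i^{-2}\le\int_{1/t}^\infty2\epsilon^{-3}\cdot100\epsilon n\,d\epsilon=200nt.$$
The total weight is thus at most $200nW/t$, so there are at most $200n/t$ pointers. Each stored item takes $O(\log n)$ bits. ∎

**Proof of Corollary 6.** The lower bounds follow from Theorem 3 and Lemma 5. When $S>bn/\log^4n$, the lemma alone suffices, since then $\sigma^2n^2/S^2=\tilde O(\sigma^2)$.

For the upper bounds, apply Theorem 2 with $t=\lceil Cn\log n/S\rceil$. If this exceeds $n$, then $n=\tilde O(n/S)$ and the first claim is immediate.

For $D=2$ it remains to give a search costing $\tilde O(n+\sigma^2)$ with no index. For $\epsilon=L,L/2,\dots,2^{-5}$, estimate each surviving label's distance to $q$ to within $\epsilon$. Discard those whose estimate exceeds the smallest by more than $2\epsilon$. The nearest neighbor always survives, and survivors are at most $4\epsilon$ farther from $q$ than it is. So each round involves $O(1+\epsilon^2)$ labels, and only one label survives the last round. The total cost is $O(n+\sigma^2\log^2n)$. ∎

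**Proof of Theorem 7.** Here $\tilde O$ also hides powers of $c$, and we may assume $c\le n+1$. If $t\ge n^{1/4}$ or $n$ is bounded, estimating all distances to $q$ suffices, so assume otherwise.

The builder obtains estimates $\hat d$ of all pairwise distances to within $1/(8t)$. With logarithmic repetition, all estimates made by the builder and the search are accurate with probability $1-o(1)$.

*Searching a sample.* We use nested random samples, in the spirit of Karger and Ruhl (2002) and Hildrum et al. (2003). Let $\mathcal R_0\subseteq\dots\subseteq\mathcal R_k=\mathcal R_{k+1}=\mathcal R$, where for $l\le k$ each point belongs to $\mathcal R_l$ with probability $p_l=2^{l-k}/t$, independently of other points. Choose $k$ maximal subject to $p_0\ge3\log n/n$. With probability $1-o(1)$, $|\mathcal R_0|=O(\log n)$ and $|\mathcal R|=O(n/t)$.

Put $r_l(z)=1+d(z,\mathcal R_l)$. We claim that there is a number $k_0=O(c^7\log n)$ such that, with probability $1-o(1)$, for all $z\in\mathcal X\cup\{q\}$ and $l\le k$,
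$$|\mathcal X\cap B(z,20r_l(z))|\le k_0/p_l,\qquad|\mathcal R_{l+1}\cap B(z,20r_l(z))|\le k_0.\tag{4}$$
To see this, let $\varrho$ be the least radius for which $B(z,\varrho)$ holds at least $3\log n/p_l$ data points. Separation gives $\varrho\ge1/2$. Except with probability $n^{-3}$, this ball meets $\mathcal R_l$, and then $r_l(z)\le3\varrho$. Seven doublings from radius $\varrho/2$ show that $B(z,64\varrho)$ holds at most $c^7(1+3\log n/p_l)$ points. Chernoff and union bounds give (4).

Store $\mathcal R_0$. For each $l\le k$ and $p\in\mathcal R_l$, store a list of the $k_0$ points of $\mathcal R_{l+1}$ closest to $p$ under $\hat d$, or all of them if there are fewer.

If $d(z,p)\le r_l(z)$, this list contains $\mathcal R_{l+1}\cap B(z,17r_l(z))$. Indeed, any point ranked no later than a member of that set lies in $B(z,20r_l(z))$. Estimating the distances from $z$ to the list to within $1/2$ then gives a point of $\mathcal R_{l+1}$ within $r_{l+1}(z)$ of $z$.

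Write $r=r_k$. Descending from $\mathcal R_0$ takes $\tilde O(1+\sigma^2)$ calls and yields a list $\Lambda(z)\supseteq\mathcal R\cap B(z,17r(z))$ of at most $k_0$ points.

*A reproducible assignment.* We choose a threshold that few values lie near, as in Impagliazzo et al. (2022). For $p\in\mathcal R$, put
$$\chi(i,p)=\hat d(i,p)-\min_{p'\in\mathcal R}\hat d(i,p').$$
Given $\theta\in\{1/t,2/t,\dots,1\}$, let $f(i)$ be the lowest-labeled $p$ with $\chi(i,p)\le\theta$. Call $i$ *fragile* if $|\chi(i,p)-\theta|\le1/t$ for some $p$.

Every $p$ with $\chi(i,p)\le2$ lies in $B(i,3r(i))$. There are at most $k_0$ such points, all in $\Lambda(i)$, and each makes $i$ fragile for at most three values of $\theta$. Choose $\theta$ with at most $3k_0n/t$ fragile labels, and store $f$ on those labels.

For any other label, fresh estimates of the distances to $\Lambda(i)$ with accuracy $1/(8t)$ recover $\chi$ to within $1/(2t)$, and so determine $f(i)$. Each evaluation of $f$ thus costs $\tilde O(1+\sigma^2t^2)$ calls.

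*Inversion.* We have $d(i,f(i))\le2r(i)$. If $i$ maximizes $r$ over a fiber of $f$, the whole fiber lies in $B(i,4r(i))$. By (4), every fiber has at most $k_0t$ elements. The nearest neighbor $i^*$ satisfies $d(q,i^*)\le r(q)$ and $r(i^*)\le2r(q)$. Hence $d(q,f(i^*))\le5r(q)$, and $f(i^*)\in\Lambda(q)$.

Store a random universal hash function $\psi:[n]\to[10k_0t]$ and put $F(i)=(f(i),\psi(i))$. With probability at least $0.9$, the label $i^*$ is the only preimage of $F(i^*)$. The codomain has size $\tilde O(n)$. Pad the domain and codomain to equal size, sending dummy inputs to a dummy value, and store the structure of Theorem 14 for $F$.

The search inverts $F$ on all $\tilde O(t)$ values in $\Lambda(q)\times[10k_0t]$. It estimates the distances from $q$ to the resulting labels to within $1/4$ and returns the closest. The index has $\tilde O(n/t)$ bits, and the search evaluates $F$ at most $\tilde O(t^4)$ times. The failure probability is at most $0.1+0.01+o(1)<1/4$. ∎

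## Appendix C: External Results Used in Proofs

**Theorem 14 (Fiat and Naor, 1999).** For any $F:[N]\to[N]$ and $1\le t\le N$, there is a randomized structure of $\tilde O(N/t)$ bits that finds a preimage of any given value in the image of $F$ with probability at least $0.99$, using $\tilde O(t^3)$ evaluations of $F$.

**Lemma 15 (Hoeffding, 1963).** If $Y$ is the sum of $k$ values drawn without replacement from a finite population in $[0,1]$, then $\mathbb E\,\mathrm e^{a(Y-\mathbb EY)}\le\mathrm e^{a^2k/8}$ for all real $a$.

**Lemma 16 (standard properties of divergence).**

(a) *Donsker–Varadhan.* For bounded $Z$, $\mathbb E_PZ\le\mathrm{KL}(P\|P')+\log\mathbb E_{P'}\mathrm e^Z$.

(b) *Pinsker.* For every event $\mathcal E$, $\mathrm{KL}(P\|P')\ge2(P(\mathcal E)-P'(\mathcal E))^2$.

(c) *Adaptive sampling* (see Kaufmann et al., 2016). Suppose two Gaussian oracles of variance $\sigma^2$ have means differing by at most $\epsilon$ on every call. For any adaptive procedure making at most $T$ calls, the divergence between its two transcript laws is at most $T\epsilon^2/(2\sigma^2)$.
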